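# The Worst-Case Price of Non-IID Data for Stateless Federated Learning over Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mu, Shen and Eldar showed that, with IID data, uncoded gradients weighted by SNR/(1+SNR) give an $\mathcal O(1/T)$ error over fading channels known only to the receiver. We study how much of this guarantee any scheme can keep with non-IID data, for smooth strongly convex losses and bounded gradient variance. Clients are stateless: each sends an arbitrary function of its current gradient, shared randomness and a short control message. The price is the ratio of the minimax error to the IID benchmark, in the limit of many rounds and then high dimension, in the worst case over fading laws and numbers of clients. Let $z$ be the ratio of gradient heterogeneity to gradient variance. The price equals $1+z$ for $z\le 1/(e-1)$, where uncoded transmission attains it. It never exceeds $e$, and it tends to $e$ as $z\to\infty$. The lower bound comes from low-SNR fading with a wide dynamic range, and it is uniform in the dimension, so block coding cannot avoid it.**

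## I. INTRODUCTION

Wireless federated learning (FL) must cope with channel gains that the clients cannot observe. Mu, Shen and Eldar [1] showed that a simple design suffices for IID local data. Each client scales its stochastic gradient to meet the power budget, and the server weights the uploads in proportion to $\mathsf{SNR}/(1+\mathsf{SNR})$. They also report experiments on non-IID data, which their analysis does not cover. There the local gradients do not vanish at the optimum, so each client keeps spending power on an offset that the server has already learned. If the offsets have mean square $\zeta^2$ and the gradient variance is $\sigma^2$, the effective channel noise grows by the factor $1+z$, where $z=\zeta^2/\sigma^2$. We ask how much of this loss a better transmitter can avoid.

Lower bounds for optimization over Gaussian channels appear in [2], [3]. They hold up to unspecified constants, for homogeneous clients and without fading, so they do not detect this loss. Clients that keep state can subtract their offsets, as in DIANA [4]. For stateless clients, such as those of [1], the offset is side information held by the server alone. This view has been used for quantization in [5].

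The problem is therefore related to joint source-channel coding with decoder side information. Kochman and Zamir [6] showed that withholding the side information from the encoder costs nothing at a known SNR, and asymptotically nothing at an unknown high SNR. Further schemes for unknown SNR are given in [7], [8], and outer bounds in [9]. To our knowledge, these works do not determine the worst-case loss. The closest scheme to ours is the phase modulation of Tepedelenlioğlu and Narasimhamurthy [10] for symmetric sensing noise. A factor $e$ already appears in its variance under Gaussian noise [10, Eq. (31)], where the optimization is over the modulation frequency only.

In this work we prove a converse over all stateless transmitters. For the worst-case asymptotic price $\kappa^\star$ defined in Section II, we show that
$$\psi(z)\le\kappa^\star\le\min\{1+z,\,e\},\qquad 
\psi(z)\triangleq\begin{cases}1+z,& z\le \frac1{e-1},\\[2pt] e\,z\ln(1+1/z),& z\ge\frac1{e-1}.\end{cases}\tag{1}$$
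The bounds coincide for $z\le1/(e-1)$ and as $z\to\infty$. The main step is an approximate log-convexity inequality for conditional mutual information that holds uniformly over all encoders. The upper bound assumes only bounded gradient variance, as [1] does. The bound $e$ uses high dimension and $\ln^2d$ nats of control per client and round, where $d$ is the model dimension.

Section II describes the model. Section III proves the lower bound, Section IV proves the upper bounds, and Section V concludes.

## II. SYSTEM MODEL

### A. Distributed SGD with Non-IID Data

Fix $0<\mu\le L$ and $\rho,\sigma,\zeta>0$. Let $\mathcal X\subset\mathbb R^d$ be the closed ball of radius $\rho$ about the origin. An *instance* consists of $L$-smooth, $\mu$-strongly convex losses $F_1,\dots,F_n$ with gradient oracles. The minimizer $x^*$ of $F=\frac1n\sum_iF_i$ lies in $\mathcal X$, and
$$\frac1n\sum_{i}\|\nabla F_i(x^*)\|^2\le\zeta^2 .$$
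At a point $x$, oracle $i$ uses a fresh independent sample to return $g$ with $\mathbb Eg=\nabla F_i(x)$ and $\mathbb E\|g-\nabla F_i(x)\|^2\le\sigma^2$. We write $z=\zeta^2/\sigma^2$.

### B. Stateless FL Pipeline

All parties share a random variable $U$. Round $t\in[T]$ has the following steps.

**(1) Download.** Using $U$ and its past observations, the server broadcasts a model $x_t\in\mathcal X$ and a control message $M_t$ that takes at most $e^B$ values. Both arrive without error.

**(2) Local computation.** Client $i$ obtains a stochastic gradient $g_{i,t}$ at $x_t$.

**(3) Upload.** Client $i$ sends $\Phi_{i,t}=\phi_{i,t}(g_{i,t},M_t,U)\in\mathbb R^d$, where $\phi_{i,t}$ is any measurable map.

**(4) Aggregation.** The server processes its observations arbitrarily. After round $T$ it outputs $\hat x$.

An exact real vector can carry unlimited side information. For this reason the model reaches the transmitter only through the gradient, or through a quantized copy in $M_t$.

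### C. Fading Channels and the Price of Heterogeneity

As in [1], the uplinks are orthogonal block-fading channels with a coherent receiver. The server observes $S_{i,t}$ and
$$Y_{i,t}=\sqrt{S_{i,t}}\,\Phi_{i,t}+N_{i,t},\qquad N_{i,t}\sim\mathcal N(0,I_d).$$
The per-symbol SNRs $S_{i,t}$ are copies of a variable $S\ge0$ with $\mathbb P(S>0)>0$. All SNRs and channel noises are independent of each other, of $U$ and of the samples. On every instance, a protocol must satisfy
$$\frac1{nT}\sum_{i,t}\mathbb E\|\Phi_{i,t}\|^2\le d.\tag{2}$$
Let $\mathcal E_T$ be the infimum over protocols of the supremum over instances of $\mathbb E\|\hat x-x^*\|^2$.

Put $R=S/(1+S)$ and $\bar R=\mathbb ER$. The bound in [1, Theorem 1] corresponds to a squared error of order $1/(\mu^2R_tt)$, where their $R_t$ has mean $n\bar R/\sigma^2$. We therefore take $\sigma^2/(\mu^2nT\bar R)$ as the IID benchmark. The proof of Theorem 2(a) shows that uncoded transmission attains it when $\zeta=0$. Define
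$$\kappa\triangleq\limsup_{T\to\infty}\frac{\mu^2nT\bar R}{\sigma^2}\,\mathcal E_T,\qquad 
\kappa^\star\triangleq\sup_{S,\,n}\ \limsup_{d\to\infty}\ \kappa\Big|_{B=n\ln^2d}.$$

## III. A LOWER BOUND FOR ARBITRARY TRANSMITTERS

We first bound the information carried by one upload, and then sum over clients and rounds. The fading law enters through one quantity.

**Definition 1** *For $0<\mathbb ES<\infty$, let*
$$\tau(S)=\sup_{x>0}\frac{\mathbb E[S\,\mathbf 1\{x\le S<2x\}]}{\mathbb ES}.$$

Thus $\tau(S)$ is small when no 3 dB interval carries much of the mean received power. This happens for log-normal shadowing with a large spread. It also happens for the density proportional to $s^{-2}$ on $[s_0,s_1]$, for which
$$\tau(S)\le\frac{\ln 2}{\ln(s_1/s_0)}.\tag{3}$$
The latter law describes free-space path loss for a client placed uniformly in an annulus. Multiplying $S$ by an independent Rayleigh power gain does not increase $\tau$.

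### A. One Upload

Let $\gamma=\mathcal N(0,I_d)$ and $\ell=\ln(1+1/z)$. We write $\mathcal L(\cdot)$ for a law and $D$ for relative entropy. Let $\Theta$ be a random vector with $\delta=D(\mathcal L(\Theta)\|\gamma)<\infty$, and let
$$X=e^{-\ell/2}\Theta+\sqrt{1-e^{-\ell}}\,W,\qquad \Phi=\phi(X),\qquad Y_s=\sqrt s\,\Phi+N .$$
Here $W$ and $N$ are standard Gaussian, $\Theta,W,N$ are independent, and $P=\mathbb E\|\Phi\|^2<\infty$. The vector $\Theta$ plays the role of the offset, and $W$ that of the gradient noise. Define
$$J(s)=\mathbb E\big\|\mathbb E[W\mid\Theta,Y_s]\big\|^2 .$$

**Proposition 1** *For every $z>0$ and $\epsilon\in(0,1)$ there is $\tau_0>0$ such that, for all $d$, $\Theta$, $\phi$ and all $S$ with $\tau(S)\le\tau_0$,*
$$\mathbb EJ(S)\le\Big(\frac1{\psi(z)}+\epsilon\Big)\big(P\,\mathbb ES+\epsilon\delta\big).\tag{4}$$

For $\delta=0$ and $P=d$, this is a converse for Gaussian Wyner–Ziv coding at an unknown SNR. An encoder that knew $\Theta$ could send $W$ and obtain $J(s)=ds/(1+s)$ at every $s$. At any single $s$, this value can be approached without knowing $\Theta$ [6, Theorem 2]. Hence the condition on $\tau(S)$ cannot be dropped.

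The proof needs some notation. Let $A$ be any variable such that $N$ is independent of $(X,A)$. The I-MMSE relation [11], applied conditionally on $A$, gives
$$G_A(s)\triangleq P-\frac2sI(X;Y_s\mid A)=\frac1s\int_0^s\mathbb E\big\|\mathbb E[\Phi\mid A,Y_u]\big\|^2du .\tag{5}$$
The integrand is nondecreasing in $u$. So $G_A$ is continuous and nondecreasing, takes values in $[0,P]$, and is at most the integrand at $u=s$.

Let $K_v(\cdot|x)=\mathcal N(e^{-\ell v/2}x,(1-e^{-\ell v})I)$ be the Ornstein–Uhlenbeck kernel. Let $\Gamma_v$ be the symmetric law $\gamma(dx)K_v(dx'|x)$. Realize $X$ as the endpoint $\Theta_0$ of a Markov process $(\Theta_v)_{0\le v\le1}$ that starts at $\Theta_1=\Theta$ and moves from $\Theta_b$ to $\Theta_a$ by $K_{b-a}$ for $a<b$. By data processing,
$$D(\mathcal L(\Theta_v,X)\|\Gamma_v)=D(\mathcal L(\Theta_v)\|\gamma)\le\delta.\tag{6}$$
Write $G(v,s)=G_{\Theta_v}(s)$.

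When $\delta=0$, the limit $G(v,0^+)$ is the noise stability of $\phi$. It is log-convex in $v$, a property used for hashing lower bounds in [12]. That limit is not uniform in $\phi$, because a long code can be decoded at an arbitrarily small SNR. Lemma 4 below is a uniform substitute. We first relate $J$ to the slope of $G$.

**Lemma 1** *For $0\le v<1$ and $s>0$,*
$$J(s)\le\frac{e^\ell-1}{e^{\ell(1-v)}-1}\;s\,[G(v,s)-G(1,s)].$$

**Proof.** Write $\Theta_v=e^{-\ell(1-v)/2}\Theta+\sqrt{1-e^{-\ell(1-v)}}\,W_1$. The pair $(W_1,W)$ is Gaussian and independent of $\Theta$, with squared correlation $\varrho^2=(e^{\ell(1-v)}-1)/(e^\ell-1)$. Since $Y_s$ is a function of $(\Theta,W,N)$, we have $\mathbb E[W_1|\Theta,Y_s]=\varrho\,\mathbb E[W|\Theta,Y_s]$. A law with mean $m$ has divergence at least $\|m\|^2/2$ from $\gamma$. The chain rule and the Markov property now give
$$s[G(v,s)-G(1,s)]=2I(W_1;Y_s\mid\Theta)\ge\varrho^2J(s).\qquad\blacksquare$$

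The next lemma compares two observations of $X$ that are only approximately Gaussian. The use of reverse hypercontractivity for such a change of measure follows [13].

**Lemma 2** *Let $0<a<b$. If $D(\mathcal L(A,X)\|\Gamma_a)\le\delta'$ and $D(\mathcal L(A',X)\|\Gamma_b)\le\delta'$, then*
$$G_{A'}(s)\le G_A(s)+\frac{4\delta'}{s}\cdot\frac{b+a}{b-a}.$$

**Proof.** Borell's inequality [14] states the following. If $V,V'$ are standard Gaussian vectors with correlation $\varrho$ and $f>0$, then $\|\mathbb E[f(V')|V]\|_{p'}\ge\|f(V')\|_p$ whenever $p'<p<1$ and $\varrho^2\le(1-p)/(1-p')$.

Let $q(y|\cdot)$ be the conditional density of $Y_s$ given $A'$, which we may take positive and bounded. Set $\tilde q(y|\theta)=\int q(y|\theta')K_{b-a}(d\theta'|\theta)$. Fix $x$ and $y$. If $\theta\sim K_a(\cdot|x)$ and $\theta'\sim K_{b-a}(\cdot|\theta)$, their squared correlation is $(e^{\ell a}-1)/(e^{\ell b}-1)\le a/b$. With $p=(b-a)/(b+a)$ and $p'=-p$, Borell's inequality gives
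$$\|\tilde q(y|\cdot)\|_{-p}\ge\|q(y|\cdot)\|_p,$$
where the norms are taken under $K_a(\cdot|x)$ and $K_b(\cdot|x)$ respectively.

Let $D_x=D(\mathcal L(A|X=x)\|K_a(\cdot|x))$, and define $D'_x$ likewise from $A'$ and $K_b$. The Donsker–Varadhan inequality gives
$$-p\,\mathbb E[\ln\tilde q(y|A)\mid X=x]\le D_x-p\ln\|\tilde q(y|\cdot)\|_{-p},$$
$$p\,\mathbb E[\ln q(y|A')\mid X=x]\le D'_x+p\ln\|q(y|\cdot)\|_{p}.$$
Add these and integrate over $\mathcal L(X,Y_s)$. Given $X$, the output $Y_s$ is independent of $A$ and of $A'$. Also $\mathbb ED_X,\mathbb ED'_X\le\delta'$ by the chain rule. Hence
$$h(Y_s|A)\le-\mathbb E\ln\tilde q(Y_s|A)\le h(Y_s|A')+2\delta'/p .$$
The claim follows from (5). $\blacksquare$

The third lemma uses the known principle that a weak extra observation removes correlations [15], [16].

**Lemma 3** *Let $(X,X',A)$ be jointly distributed with $\mathcal L(X')=\mathcal L(X)$. Let $\Phi'=\phi(X')$, and define $G'_A$ by (5) with $X'$ in place of $X$. Then*
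$$\mathbb E\langle\Phi,\Phi'\rangle\le\sqrt{G_A(s)G'_A(s)}+\sqrt{8P\,I(X;X'\mid A)/s}.$$

**Proof.** Draw $u$ uniformly from $[0,s]$. Observe $\Phi$ and $\Phi'$ at SNR $u$ through fresh independent noises, obtaining $Y_u$ and $Y'_u$. Put $m=\mathbb E[\Phi|u,A,Y_u]$ and $\hat m=\mathbb E[\Phi|u,A,X',Y_u]$, and define $m',\hat m'$ symmetrically. Then
$$\mathbb E\langle\Phi,\Phi'\rangle=\mathbb E\langle m,m'\rangle+\mathbb E\langle\hat m-m,\Phi'\rangle+\mathbb E\langle m,\hat m'-m'\rangle .$$
For the last term we used that $m$ depends only on $(u,A,X)$ and independent noise. By (5), $\mathbb E\|m\|^2=G_A(s)\le P$ and $\mathbb E\|m'\|^2=G'_A(s)$. Moreover,
$$\mathbb E\|\hat m-m\|^2=G_{(A,X')}(s)-G_A(s)=\tfrac2sI(X';Y_s\mid A)\le\tfrac2sI(X;X'\mid A).$$
The same bound holds for $\hat m'-m'$. Apply Cauchy–Schwarz to each term. $\blacksquare$

**Lemma 4** *Let $0\le a<v<b\le1$ with $\eta=2v-a-b>0$. For all $s,s'>0$,*
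$$G(v,s)\le\sqrt{G(a,s')\,G(b,s')}+7\sqrt{\frac{P(\delta+sP/2)}{\eta s'}} .$$

**Proof.** Draw $X'$ from the conditional law of $X$ given $(\Theta_v,Y_s)$, using fresh randomness. Then
$$\mathbb E\langle\Phi,\Phi'\rangle=\mathbb E\|\mathbb E[\Phi|\Theta_v,Y_s]\|^2\ge G(v,s).\tag{7}$$
Let $Q$ be the law of $(X',\Theta_v,\Theta_a,X)$ under which $\Theta_v\sim\gamma$ and the branches $X'$ and $(\Theta_a,X)$ evolve independently from $\Theta_v$. Given $\Theta_v$, each branch has the same law under $Q$ as under the true law. So the divergence of the true law from $Q$ is
$$D(\mathcal L(\Theta_v)\|\gamma)+I(X';\Theta_a,X\mid\Theta_v)\le\delta+I(X;Y_s\mid\Theta_v)\le\delta+sP/2\triangleq\delta'.$$
By reversibility, $X'-\Theta_v-\Theta_a-X$ is a stationary Ornstein–Uhlenbeck chain under $Q$, with steps $v$, $v-a$ and $a$. In particular, $X$ and $X'$ are independent given $\Theta_a$ under $Q$. Under the true law we therefore have
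$$I(X;X'\mid\Theta_a)\le\delta',\qquad D(\mathcal L(\Theta_a,X')\|\Gamma_{2v-a})\le\delta'.$$
Since $2v-a=b+\eta$, Lemma 2 applies to the laws of $(\Theta_b,X)$ and $(\Theta_a,X')$, by (6). It gives
$$G'_{\Theta_a}(s')\le G(b,s')+\frac{12\delta'}{\eta s'}.$$
Combine this with (7) and with Lemma 3 for $A=\Theta_a$ at SNR $s'$. The claim follows from $\eta\le1$ and $\sqrt{12}+\sqrt8<7$. $\blacksquare$

**Proof of Proposition 1.** We may assume $P>0$. Let $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[S\,\cdot\,]/\mathbb ES$, and put
$$\bar P=P+\frac{\epsilon\delta}{\mathbb ES},\qquad j=\frac{\mathbb EJ(S)}{\bar P\,\mathbb ES},\qquad f(v)=\frac{\tilde{\mathbb E}\,G(v,S)}{\bar P}\in[0,1].$$
Lemma 1 gives
$$j\le\frac{e^\ell-1}{e^{\ell(1-v)}-1}\,[f(v)-f(1)],\qquad 0\le v<1.\tag{8}$$
Since $G(v,\cdot)$ is nondecreasing with values in $[0,P]$, for each integer $r\ge1$ we have
$$\tilde{\mathbb E}[G(v,2^rS)-G(v,S)]=\int\tilde{\mathbb E}\,\mathbf 1\{2^{-r}x\le S<x\}\,G(v,dx)\le r\tau(S)P.$$
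Apply Lemma 4 with $s=S$ and $s'=2^rS$, and take $\tilde{\mathbb E}$. By Cauchy–Schwarz and $\tilde{\mathbb E}[1/S]\le1/\mathbb ES$,
$$f(v)\le\sqrt{(f(a)+r\tau(S))(f(b)+r\tau(S))}+7(\epsilon\eta2^r)^{-1/2}.\tag{9}$$

Suppose the proposition fails. Then there is a sequence of choices of $(d,\Theta,\phi,S)$ with $\tau(S)\to0$ and $j>1/\psi(z)+\epsilon$. By (8) with $v=0$, we have $j\le1$. Pass to a subsequence along which $j$ converges and $f(v)$ converges for every rational $v$. We keep the same names for the limits, which still satisfy (8). Taking the limit in (9) and then letting $r\to\infty$ gives
$$f(v)^2\le f(a)f(b)\quad\text{for rational }a<v<b\text{ with }a+b<2v.$$

For $k\ge2$, consider the increasing grid $v_i=i/k+i(k-i)/k^3$, $0\le i\le k$. It satisfies $v_{i-1}+v_{i+1}<2v_i$, so the sequence $f(v_i)$ is log-convex. With $y=f(1)$, this yields
$$f(v_{k-1})\le f(0)^{1/k}y^{1-1/k}\le y^{1-1/k}.$$
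Use (8) at $v=0$ and at $v=v_{k-1}$, and let $k\to\infty$. Since $k(1-v_{k-1})\to1$ and $e^\ell-1=1/z$,
$$j\le\min\Big\{1-y,\ \frac{y\ln(1/y)}{z\ell}\Big\},$$
where $0\ln(1/0)=0$. The second entry is at most $1/(ez\ell)$, which equals $1/\psi(z)$ for $z\ge1/(e-1)$.

If $z\le1/(e-1)$, then $\ell\ge1$. For $y\ge e^{-\ell}$, the first entry is at most $1-e^{-\ell}=1/(1+z)$. For $y\le e^{-\ell}\le1/e$, the second is at most $e^{-\ell}/z=1/(1+z)$. In every case $j\le1/\psi(z)$, a contradiction. $\blacksquare$

### B. All Rounds

**Theorem 1** *For every $\epsilon>0$ there are $\tau_0>0$ and $C<\infty$, depending only on $\epsilon$, $z$ and $\mu\rho/\sigma$, with the following property. If $\tau(S)\le\tau_0$, $n\,\mathbb ES\ge C$ and $B\le nd\,\mathbb ES$, then in every dimension $d$,*
$$\liminf_{T\to\infty}T\mathcal E_T\ge(1-\epsilon)\,\psi(z)\,\frac{\sigma^2}{\mu^2n\,\mathbb ES}.$$

The allowance $nd\,\mathbb ES$ is at least twice the total ergodic uplink capacity of a round. For large $n$, it also covers a copy of the model at any fixed number of bits per coordinate.

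**Proof.** Rescale the losses so that $\sigma^2=d$, and hence $\zeta^2=zd$. Fix $\alpha\in(0,1)$, and take $\tau_0$ from Proposition 1 with $\alpha$ in place of $\epsilon$.

*Hard instances.* Draw $\theta_1,\dots,\theta_n$ independently from $\mathcal N(0,(1-\alpha)zI)$, and condition on $\frac1n\sum_i\|\theta_i\|^2\le\zeta^2$. This event has probability at least $\alpha$, by Markov's inequality. Let $\bar\theta$ be the average of the $\theta_i$. Independently, draw $x^*$ from a smooth density $\lambda$ supported in $\mathcal X$ with $J_0=\int\|\nabla\lambda\|^2/\lambda<\infty$. Set
$$F_i(x)=\tfrac\mu2\|x-x^*\|^2+\langle\theta_i-\bar\theta,x\rangle,\qquad g_{i,t}=\nabla F_i(x_t)+W_{i,t},\quad W_{i,t}\sim\gamma .$$
Every realization is an instance with minimizer $x^*$.

*Fisher information.* Reveal $\theta=(\theta_i)$ to the final estimator. Let $\mathcal I(x^*)$ be the Fisher information matrix of all its data. The van Trees inequality [17] gives
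$$\mathbb E\|\hat x-x^*\|^2\ge\frac{d^2}{J_0+\mathbb E\operatorname{tr}\mathcal I(x^*)}.\tag{10}$$
Let $\mathcal H_{i,t}$ consist of $U$, $\theta$, $x^*$, $S_{i,t}$ and the server's observations before round $t$. The likelihood factors over the uploads, and upload $(i,t)$ has score $-\mu\,\mathbb E[W_{i,t}|\mathcal H_{i,t},Y_{i,t}]$, as in [18]. These scores are martingale differences, so
$$\mathbb E\operatorname{tr}\mathcal I(x^*)=\mu^2\sum_{i,t}\mathbb E\big\|\mathbb E[W_{i,t}\mid\mathcal H_{i,t},Y_{i,t}]\big\|^2.\tag{11}$$

*Reduction to one upload.* Split $W_{i,t}=\sqrt\alpha\,W'_{i,t}+\sqrt{1-\alpha}\,W''_{i,t}$ with independent standard Gaussian parts. Define
$$\omega_t=\mu(x_t-x^*)-\bar\theta,\qquad V_{i,t}=(U,\ M_t,\ \omega_t+\sqrt\alpha\,W'_{i,t}),\qquad \Theta^{(i)}=\frac{\theta_i}{\sqrt{(1-\alpha)z}}.$$
Given $V_{i,t}$, the upload is a function of
$$\theta_i+\sqrt{1-\alpha}\,W''_{i,t}=\sqrt{(1-\alpha)(1+z)}\,\Big(e^{-\ell/2}\Theta^{(i)}+\sqrt{1-e^{-\ell}}\,W''_{i,t}\Big).$$
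This is the setting of Proposition 1.

We drop the indices for a moment. The vector $W''-\sqrt{1-\alpha}\,W$ is centered and independent of $(W,\mathcal H,N)$. Hence $\mathbb E[W''|\mathcal H,Y]=\sqrt{1-\alpha}\,\mathbb E[W|\mathcal H,Y]$. Conditioning also on $W'$ can only increase the mean square of the left side, and
$$\mathbb E[W''|\mathcal H,W',Y]=\mathbb E[W''|V,\Theta^{(i)},S,Y].$$
Apply Proposition 1 conditionally on $V_{i,t}$. Summand $(i,t)$ in (11) is then at most
$$\frac{1/\psi(z)+\alpha}{1-\alpha}\Big(\mathbb E\|\Phi_{i,t}\|^2\,\mathbb ES+\alpha\delta_{i,t}\Big),\qquad\delta_{i,t}=\mathbb E\,D(\mathcal L(\Theta^{(i)}|V_{i,t})\|\gamma).\tag{12}$$

*Information carried by the downlink.* The pairs $(\Theta^{(i)},V_{i,t})$ and $(\Theta^{(i)},V_{1,t})$ have the same law. Divergence from a product measure is superadditive, so
$$\sum_i\delta_{i,t}\le\ln\frac1\alpha+I(\theta;V_{1,t})\le\ln\frac1\alpha+B+\frac d2\ln\Big(1+\frac{(2\mu\rho+\zeta)^2}{\alpha\sigma^2}\Big)\le B+Cd .$$
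The second step uses $\|\omega_t\|\le2\mu\rho+\zeta$ and the Gaussian channel capacity. The constant $C$ depends only on $\alpha$, $z$ and $\mu\rho/\sigma$.

By (2), (11), (12) and the assumptions on $n$ and $B$,
$$\mathbb E\operatorname{tr}\mathcal I(x^*)\le\frac{1+2\alpha}{1-\alpha}\Big(\frac1{\psi(z)}+\alpha\Big)\mu^2Tnd\,\mathbb ES .$$
Substitute this into (10), let $T\to\infty$, and choose $\alpha$ small in terms of $\epsilon$. $\blacksquare$

## IV. MATCHING SCHEMES

We again start with one upload. The server holds a reference $c$, and it needs an unbiased estimate of the client's gradient $g$ whose variance depends on $\|g-c\|$ alone.

**Proposition 2** *Fix $H\ge1$, $\epsilon>0$ and the law of $S$. For all large $d$ there is a one-round scheme in which the server, holding $c$ with $\|c\|\le H$, sends at most $\ln^2d$ nats. For every $g\in\mathbb R^d$, it produces $\hat g$ with*
$$\mathbb E\hat g=g,\qquad\mathbb E\|\hat g-c\|^2\le\frac{e+\epsilon}{\bar R}\big(\|g-c\|^2+\epsilon\big).$$
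*If $g$ is random, independent of the scheme's randomness, and $\mathbb E\|g\|^2\le H^2$, the expected transmit energy is at most $d$.*

The scheme applies phase modulation [10] along random directions. A norm sketch in the style of [19] selects the frequency. Rare uncoded rounds then remove the bias exactly, so no symmetry of the gradient noise is needed.

**Proof.** Fix a small $\alpha\in(0,1)$. Let $k=\lceil\ln d\rceil$, $m=\lfloor(d-1)/2\rfloor$ and $w=g-c$. All $o(1)$ terms refer to $d\to\infty$ and are uniform in $g$ and $c$.

*Step 1: choosing the frequency.* Let $\xi_1,\dots,\xi_k$ be shared uniform vectors in $\{\pm1\}^d$. The server sends $c_j$, the nearest multiple of $1/k$ to $\langle\xi_j,c\rangle$, for each $j$. This takes at most $k\ln(2kH\sqrt d+3)\le\ln^2d$ nats. The client computes
$$r=\frac1k+\Big(\frac1k\sum_j(\langle\xi_j,g\rangle-c_j)^2\Big)^{1/2}.$$
The average of the $\langle\xi_j,w\rangle^2$ has mean $\|w\|^2$ and variance at most $2\|w\|^4/k$. Therefore
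$$\big(\mathbb E(r-\|w\|)^2\big)^{1/2}\le\sqrt{2/k}\,\|w\|+2/k.\tag{13}$$
The client sends $d^{1/4}r$ in one channel use. When $S\ge1/k$, the server equalizes this symbol and projects it onto $[1/k,\infty)$. The result $\hat r$ satisfies
$$\mathbb E[(\hat r-r)^2\mid S]\le k/\sqrt d.\tag{14}$$

*Step 2: phase modulation.* Let $a_1,\dots,a_m$ be $\sqrt d$ times the first $m$ rows of a shared Haar orthogonal matrix. The client sends the $m$ pairs
$$\sqrt{2(1-\alpha)}\,\big(\cos\langle a_j,g/r\rangle,\ \sin\langle a_j,g/r\rangle\big).$$
When $S\ge1/k$, the server rotates pair $j$ by the angle $-\langle a_j,c/\hat r\rangle$ and equalizes its second coordinate. It obtains
$$q_j=\sin\langle a_j,u\rangle+\frac{N_j}{\sqrt{2(1-\alpha)S}},\qquad u=\frac gr-\frac c{\hat r},$$
with independent standard Gaussian $N_j$. Let $R'=R\,\mathbf 1\{S\ge1/k\}$, so that $\mathbb ER'\to\bar R$. The server forms
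$$\tilde w=\sqrt e\;\hat r\,\frac{R'}{\mathbb ER'}\cdot\frac1m\sum_jq_ja_j,$$
which is taken to be zero when $S<1/k$.

Let $p_d$ be the density of one coordinate of $a_1$. It has unit variance and converges pointwise to the standard normal density $\varphi$. Scheffé's lemma gives $\int(1+x^2)|p_d-\varphi|\to0$. Using $|x\sin bx|\le bx^2$ for $b\ge0$, we obtain, uniformly in fixed $u$,
$$\mathbb E[a_1\sin\langle a_1,u\rangle]=\lambda_d(\|u\|)\,u,\qquad 2\,\mathbb E\sin^2\langle a_1,u\rangle\le1+o(1),$$
where $|\lambda_d|\le1$ and $\lambda_d(b)=e^{-b^2/2}+o(1)$.

The $a_j$ are orthogonal and independent of $(r,\hat r,S)$, and $1+1/S=1/R$. Hence
$$\mathbb E[\|\tilde w\|^2\mid r,\hat r,S]\le\frac{e+o(1)}{1-\alpha}\cdot\frac{\hat r^2R'}{(\mathbb ER')^2}.$$
By (13) and (14),
$$\mathbb E\|\tilde w\|^2\le\frac{e+o(1)}{(1-\alpha)\bar R}\big(\|w\|^2+o(1)\big).\tag{15}$$

For the mean, we have
$$\mathbb E[\tilde w\mid r,\hat r,S]=\frac{R'}{\mathbb ER'}\,\sqrt e\,\lambda_d(\|u\|)\,\Big(w+\Big(\frac{\hat r}r-1\Big)g\Big).$$
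Condition on any value $S\ge1/k$. Since $r,\hat r\ge1/k$, (14) gives $\mathbb E|\hat r/r-1|=o(1)$ and $\mathbb E\|u-w/r\|\le Hk^2\,\mathbb E|\hat r-r|=o(1)$. If $\|w\|\ge k^{-1/2}$, then (13) shows that $\|u\|\to1$ in probability, uniformly. Thus $\mathbb E|\sqrt e\,\lambda_d(\|u\|)-1|=o(1)$. If $\|w\|<k^{-1/2}$, then $\|w\|=o(1)$. In both cases the bias $\beta_c(g)=w-\mathbb E\tilde w$ satisfies
$$\|\beta_c(g)\|=o(1)\,(1+\|w\|).\tag{16}$$

*Step 3: removing the bias.* The function $\beta_c$ is known to the server. Fix $s_*>0$ with $p_*=\mathbb P(S\ge s_*)>0$, and let $p=\min\{\alpha,\ \alpha^2s_*/(2H^2)\}$. A shared coin selects one of two modes.

With probability $1-p$, the client draws $g'\sim\mathcal N(g,\alpha I/d)$ and runs Steps 1 and 2 on $g'$. The server outputs $\hat g=c+\tilde w/(1-p)$.

With probability $p$, the client sends $\sqrt{d/(\alpha s_*)}\,g$. If $S<s_*$, the server outputs $c$. Otherwise the equalized noise has variance at most $\alpha/d$ per coordinate. The server adds Gaussian noise to obtain $g'\sim\mathcal N(g,\alpha I/d)$, and outputs $\hat g=c+\beta_c(g')/(pp_*)$.

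The vector $g'$ has the same law in both modes, so the biases cancel and $\mathbb E\hat g=\mathbb Eg'=g$. The numbers $p$ and $p_*$ do not depend on $d$. By (15) and (16),
$$\mathbb E\|\hat g-c\|^2\le\frac{e}{(1-\alpha)^2\bar R}\big(\|w\|^2+\alpha\big)+o(1)(1+\|w\|^2).$$
If $\mathbb E\|g\|^2\le H^2$, the expected energy is at most $(1-\alpha)d+O(\sqrt d)+\alpha d/2\le d$. Choose $\alpha$ small and then $d$ large. $\blacksquare$

**Theorem 2** *Fix the problem parameters, the law of $S$ and the number of clients $n$.*

*(a) For all $d$ and $B\ge0$, uncoded transmission gives $\kappa\le1+z$.*

*(b) For every $\epsilon>0$ and all sufficiently large $d$, if $B\ge n\ln^2d$ then $\kappa\le e+\epsilon$.*

The scheme in (a) uses the weights of [1]. It differs in using a common transmit gain and in dividing the weights by their expected sum.

**Proof.** Rescale so that $\sigma=1$. In both schemes the server forms estimates $\hat g_{i,t}$ that, given the past, are independent with means $\nabla F_i(x_t)$. Let $\bar g_t$ be their average. The server starts at $x_1=0$, takes $x_{t+1}$ to be the projection of $x_t-\bar g_t/(\mu t)$ onto $\mathcal X$, and outputs $x_{T+1}$.

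Let $\Delta_t=\mathbb E\|x_t-x^*\|^2$. Strong convexity gives
$$\Delta_{t+1}\le(1-2/t)\Delta_t+\mathbb E\|\bar g_t\|^2/(\mu t)^2.$$
Multiply by $t(t-1)$ and sum over $t\ge2$. For any vectors $c_{i,t}$ determined by the past, we get
$$T(T-1)\Delta_{T+1}\le\frac1{\mu^2}\sum_{t=2}^T\Big(L^2\Delta_t+\frac1{n^2}\sum_i\mathbb E\|\hat g_{i,t}-c_{i,t}\|^2\Big).\tag{17}$$
In both schemes the summands are bounded, so $\Delta_t=O(1/t)$. This bound and the limits below are uniform over instances.

(a) Fix $Q>1+z$. Each client sends $\sqrt{d/Q}\,g_{i,t}$. The server takes $c_{i,t}=0$ and
$$\hat g_{i,t}=\frac{\sqrt{S_{i,t}}}{(1+S_{i,t})\bar R}\sqrt{Q/d}\;Y_{i,t}.$$
We have $\frac1n\sum_i\mathbb E\|g_{i,t}\|^2\le1+(\zeta+L\sqrt{\Delta_t})^2\to1+z$. So (2) holds for large $T$, and for large $t$,
$$\frac1n\sum_i\mathbb E\|\hat g_{i,t}\|^2\le\frac Q{\bar R^2}\,\mathbb E\frac{S^2+S}{(1+S)^2}=\frac Q{\bar R}.$$
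Now (17) gives $\kappa\le Q$. Let $Q\downarrow1+z$.

(b) Let $H=\sqrt n\,\zeta+2L\rho+1$. Then $\|\nabla F_i\|\le H-1$ on $\mathcal X$, and $\mathbb E\|g_{i,t}\|^2\le H^2$ given the past. Apply Proposition 2 with fresh randomness for each upload. Take $c_{i,1}=0$. For $t\ge2$, let $c_{i,t}$ be the average of $\hat g_{i,1},\dots,\hat g_{i,t-1}$, projected onto the ball of radius $H$.

The estimation errors are martingale differences with bounded variance, and $\Delta_t\to0$. Hence $\mathbb E\|c_{i,t}-\nabla F_i(x^*)\|^2\to0$, and so $\limsup_t\mathbb E\|g_{i,t}-c_{i,t}\|^2\le1$. Proposition 2 and (17) give $\kappa\le(e+\epsilon)(1+\epsilon)$. Since $\epsilon$ is arbitrary, the claim follows. $\blacksquare$

**Corollary 1** *The bounds (1) hold for every $z>0$. In particular, $\kappa^\star=1+z$ for $z\le1/(e-1)$, and $e-e/(2z)\le\kappa^\star\le e$ for $z\ge1/(e-1)$.*

**Proof.** The upper bound is Theorem 2. For the lower bound, fix $\epsilon\in(0,1)$ and let $S$ have density proportional to $s^{-2}$ on $[s_0,\epsilon]$. By (3), $\tau(S)\le\tau_0$ for small $s_0$. Also $\bar R\ge\mathbb ES/(1+\epsilon)$. Take $n\ge C/\mathbb ES$. For large $d$ we have $n\ln^2d\le nd\,\mathbb ES$, so Theorem 1 gives $\kappa\ge\frac{1-\epsilon}{1+\epsilon}\psi(z)$. Let $\epsilon\to0$. The last claim uses $z\ln(1+1/z)\ge1-1/(2z)$. $\blacksquare$

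## V. CONCLUSION

We have bounded how far the guarantee of [1] extends to non-IID data for stateless clients with short control messages, in the limit of many rounds and high dimension. In the worst case over fading laws and client counts, no transmitter improves on uncoded gradients when $\zeta^2\le\sigma^2/(e-1)$. As heterogeneity grows, phase modulation holds the loss to the factor $e$ under every fading law, and no smaller constant does so.

Two questions remain open. For finite $z>1/(e-1)$, the bounds in (1) differ by a factor of at most $1.27$, with the largest gap at $z=e-1$. Theorem 1 also requires a wide dynamic range, with a threshold $\tau_0$ that we have not made explicit. It therefore does not determine the price under pure Rayleigh fading.
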